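\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\round}{\operatorname{round}}
\newcommand{\sign}{\operatorname{sign}}

\title{The Communication Complexity of Federated Targeting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Institutions that cannot share records can compute a targeted maximum likelihood estimator (TMLE) together, at a price in communication. Li, Wang and Gan (2026) showed that $M$ silos can solve the efficient influence function equation of a $d$-dimensional target to tolerance $\delta$ in $O(T)$ rounds and, to leading order, $O(MdT\log(4+\rho))$ bits. Here $T$ is proportional to $\delta^{-2}$, and $\rho$ measures sensitivity to re-centering of the fluctuation model. We improve this theorem under the same Lipschitz conditions and show where improvement must stop. For a scalar target, a deterministic protocol needs only $O(\log(\rho T))$ rounds and $O(M\log^2(\rho T))$ bits after its first message. The communication sufficient for first-order inference from $n$ observations thus falls from more than $n$ rounds to $O(\log n)$. For every $d\ge2$, we determine the optimal worst-case cost at small tolerances up to universal constants. It is $MdT\log(2+\min\{\rho,M\}/\sqrt M)$ bits in total and $MdT\log(1+\min\{\rho,M\}/\sqrt M)$ uploaded bits. One randomized protocol attains both in expectation and always certifies its output. The lower bounds allow arbitrary interaction and rest on a multiscale entropy argument for recovering the signs of a distributed mean.
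\end{abstract}

\section{Introduction}

A consortium of hospitals that estimates a treatment effect without pooling its records pays for every exchange. Each round waits for the slowest site, and each outgoing message may need review. TMLE (van der Laan and Rubin, 2006) is attractive for such studies because it turns a flexible initial fit into a plug-in estimator that supports efficient inference. It is also iterative, and every update changes the model in which the next update is fitted. How much communication does this require?

Li, Wang and Gan (2026), henceforth LWG, formulated federated TMLE in general and gave the first answer. Let $\beta$ be the smoothness of the fluctuation loss, $\kappa$ the Lipschitz constant of the efficient influence function (EIF) under re-centering, $\Delta$ the available decrease in loss, and $G$ a bound on the initial local gradients. Put $T=\beta\Delta/\delta^2$ and $\rho=\kappa/\beta$. Their Theorem 4.1 certifies an EIF residual of at most $\delta$ in $R$ rounds and $\mathsf B$ bits, where
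\begin{equation}\label{eq:lwg}
R\le C(1+T),\qquad
\mathsf B\le CMd\bigl\{(1+T)\log_2(4+\rho)+\log_2(2+G\sqrt d/\delta)\bigr\}.
\end{equation}
Inference calls for $\delta=o(n^{-1/2})$, and then \eqref{eq:lwg} allows more rounds than there are observations. LWG point out that their result carries no lower bound. We show that the cost depends sharply on whether the target is scalar.

When $d=1$, as for an average treatment effect, a single sign determines an entire path of re-centered fluctuations. Every silo can construct that path alone. Our first protocol, FedTMLE-B, bisects it and reduces the dependence on $T$ from linear to polylogarithmic (Theorem~\ref{thm:scalar}). Its output has a description of logarithmic length. The growth condition that LWG place on the targeting history therefore holds automatically (Corollary~\ref{cor:inference}).

For general $d$, the protocol FedTMLE-R replaces the factor $\log_2(4+\rho)$ in \eqref{eq:lwg} by $1+\Lambda$, and by $\Lambda$ alone for uploaded bits, where
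\begin{equation}\label{eq:Lambda}
\Lambda=\log_2\Bigl(1+\frac{\min\{\rho,M\}}{\sqrt M}\Bigr)
\end{equation}
(Theorem~\ref{thm:vector}). Re-centering has no effect on the order of the total cost until $\rho$ reaches $\sqrt M$, and no further effect on the leading term once $\rho$ exceeds $M$. For bounded $\rho$, uploads fall by a factor $\sqrt M$.

These rates are optimal for every $d\ge2$, every $M$ and every $\rho\ge1$ (Theorem~\ref{thm:lower}). The reason is that re-centering lets even a two-dimensional fluctuation sweep through a long hidden vector, which any approximate root must then reveal. In particular, the Lipschitz conditions alone admit no analogue of the scalar protocol in dimension two.

\section{Preliminaries}

\subsection{The estimating equation}

Let $O_1,\dots,O_n$ be observations with density $p_0$, and let $\Psi$ be an $\R^d$-valued target with EIF $D(p)$. Write $P_n$ and $P_0$ for the empirical and true means. With $R_2(p,p_0)=\Psi(p)-\Psi(p_0)+P_0D(p)$,
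\begin{equation}\label{eq:expansion}
\Psi(p)-\Psi(p_0)-P_nD(p_0)=-P_nD(p)+(P_n-P_0)\{D(p)-D(p_0)\}+R_2(p,p_0).
\end{equation}
Targeting moves an initial estimate $p^0$ until the first term on the right is small. Norms without subscripts are Euclidean, and $\log$ is the natural logarithm. The letters $C$ and $c$ denote positive universal constants that may change between occurrences.

\subsection{Fluctuations and re-centering}

At each density $p$, a public rule supplies a family $p(\epsilon)$, indexed by admissible $\epsilon\in\R^d$, that is tied to a loss $L$ by
\begin{equation}\label{eq:score}
p(0)=p,\qquad \nabla_\epsilon L(p(\epsilon))(o)\big|_{\epsilon=0}=D(p)(o).
\end{equation}
Accepting $\epsilon$ replaces $p$ by $p(\epsilon)$, where a new family is built. A density is \emph{reachable} if finitely many such updates lead to it from $p^0$.

Silo $m$ holds $N_m$ observations and has weight $w_m=N_m/n$. Let $\ell_m(p)$ and $g_m(p)$ be its sample means of $L(p)$ and $D(p)$, and put
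\[
\ell(p)=\sum_mw_m\ell_m(p),\qquad g(p)=\sum_mw_mg_m(p)=P_nD(p).
\]
The task is to return a reachable $\hat p$ with $\|g(\hat p)\|\le\delta$.

\section{Algorithms}

Both protocols send integers in the signed gamma code of Elias (1975), which spends at most $3+2\log_2(1+|a|)$ bits on $a$. By concavity, a vector $z\in\mathbb Z^d$ costs at most
\begin{equation}\label{eq:code}
3d+2d\log_2(1+\|z\|/\sqrt d)\quad\text{bits}.
\end{equation}
Both also use a rounded residual check of the kind introduced by LWG. Put $h=\delta/(2\sqrt d)$ and $z_m(p)=\round(g_m(p)/h)$. Silo $m$ sends $z_m(p^0)$ once, and sends $z_m(p)-z_m(p^0)$ whenever $p$ is checked. The server forms $\tilde g(p)=h\sum_mw_mz_m(p)$, which is within $\delta/4$ of $g(p)$. We say that $p$ \emph{passes} if $\|\tilde g(p)\|\le3\delta/4$. Hence
\begin{equation}\label{eq:check}
\|g(p)\|\le\delta/2\ \Longrightarrow\ p\text{ passes}\ \Longrightarrow\ \|g(p)\|\le\delta.
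\end{equation}

\subsection{FedTMLE-B: bisection for a scalar target}

Let $d=1$ and $\eta=\delta/(2\beta)$. If $p^0$ does not pass, put $s=-\sign\tilde g(p^0)$ and define the path $p^{j+1}=p^j(s\eta)$. Call a density $p$ \emph{descending} if $s\tilde g(p)<-3\delta/4$.

To test an index $j$, the parties check $p^j$, and silo $m$ also sends
\begin{equation}\label{eq:lossmsg}
\ell_m(p^j)-\ell_m(p^0)-sj\eta hz_m(p^0),
\end{equation}
rounded to the nearest multiple of $\eta\delta/16$. The server knows the subtracted linear term. It therefore obtains a value $\tilde\ell_j$ within $\eta\delta/32$ of $\ell(p^j)-\ell(p^0)$. Call $j$ \emph{good} if $p^j$ is descending and $\tilde\ell_j\le-j\eta\delta/8$. The index $0$ is good. After each test or check, the server announces only the outcome.

\begin{algorithm}[ht]
\caption{FedTMLE-B}\label{alg:B}
\begin{algorithmic}[1]
\State If $p^0$ passes, \Return $p^0$.
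\State Test $j=1,2,4,\dots$ until an index is not good.
\State Bisect between $0$ and that index to find a good $j$ such that $j+1$ is not good.
\State $(a,b)\gets(0,\eta)$.
\While{$p^j(sb)$ does not pass}
\State $u\gets(a+b)/2$; if $p^j(su)$ is descending then $a\gets u$, else $b\gets u$.
\EndWhile
\State \Return $p^j(sb)$.
\end{algorithmic}
\end{algorithm}

\subsection{FedTMLE-R: randomized aggregation}

Now let $d$ be arbitrary, $\gamma=1/100$ and $\eta=\gamma\delta/\beta$. Fix a $\gamma$-net $\mathcal U$ of the unit sphere with at most $(3/\gamma)^d$ points. Algorithm~\ref{alg:R} takes steps of length $\eta$ and re-centers after each one. Each pass through its outer loop is an \emph{epoch} and uses fresh randomness. The estimate $\hat g_t$ is formed in one of two ways.

\begin{algorithm}[ht]
\caption{FedTMLE-R}\label{alg:R}
\begin{algorithmic}[1]
\For{$j=0,1,2,\dots$}
\State Restart from $p^0$ and draw $t_*$ uniformly from $\{0,\dots,2^j-1\}$.
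\For{$t=0,\dots,t_*-1$}
\State The server obtains an estimate $\hat g_t$ of $g(p^t)$.
\State It sends every silo the index of a maximizer $u_t$ of $\langle\hat g_t,u\rangle$ over $u\in\mathcal U$.
\State $p^{t+1}\gets p^t(-\eta u_t)$.
\EndFor
\State If $p^{t_*}$ passes, \Return $p^{t_*}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Sampled increments, for $\rho\le M$.}
Silo $m$ divides its weight equally among $\lceil Mw_m\rceil$ copies of itself. There are at most $2M$ copies, each of weight at most $1/M$. Let $Q_s$ round each coordinate at random, without bias, to an adjacent multiple of $s/\sqrt d$, independently at each use. Put $\mathsf P=\lceil\sqrt M/\rho\rceil$.

When $\mathsf P$ divides $t$, every copy reports $Q_{\gamma\delta\sqrt M}(g_m(p^t))$, and $\hat g_t$ is the weighted sum. A copy encodes the difference from its previous report of this kind or, at $t=0$, from the grid point nearest to $hz_m(p^0)$. At other times, each copy is selected independently with probability $1/\mathsf P$, and the selected copies report $Q_{\kappa\eta}(g_m(p^t)-g_m(p^{t-1}))$. The server adds $\mathsf P$ times the weighted sum of these reports to $\hat g_{t-1}$.

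\paragraph{Modular sums, for $\rho>M$.}
Put $h'=\gamma\delta/(M\sqrt d)$ and $y_m=\round(w_mg_m(p^t)/h')$. The server seeks $y=\sum_my_m$ in stages $i=1,2,\dots$, with $r_i=2^iM$ and $\tau_i=\gamma/(56\cdot4^iM)$.

In stage $i$, a fresh shared $d\times d$ matrix $U$ has independent entries uniform on $[0,1)$. Silo $m$ sends $Uy_m\bmod1$ to accuracy $\tau_i/M$ per coordinate, and the server adds the messages modulo one. A vector $y'\in\mathbb Z^d$ is a \emph{match} if $\|y'\|\le r_i\sqrt d$ and every coordinate of $Uy'$ is within $\tau_i$ of this sum modulo one. At the first stage with a match, the server takes a shortest match $y'$ and sets $\hat g_t=h'y'$. Each stage is one round. No message length depends on the size of a local gradient.

\section{Theoretical Properties and Scope}

We state the two upper bounds first and then the lower bound. Proofs are collected in Section~\ref{sec:proofs}.

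\subsection{Assumptions and computational setting}

\begin{assumption}[Smoothness and re-centering]\label{ass}
There are constants $\kappa\ge\beta>0$, $\Delta$ and $G$ with the following properties. At each reachable $p$, the ball $\|\epsilon\|\le\delta/(2\beta)$ is admissible. On this ball, for every $m$, the map $\epsilon\mapsto\ell_m(p(\epsilon))$ has a $\beta$-Lipschitz gradient and the map $\epsilon\mapsto g_m(p(\epsilon))$ is $\kappa$-Lipschitz. Moreover, $\ell(p)\ge\ell(p^0)-\Delta$ and $\max_m\|g_m(p^0)\|_\infty\le G$.
\end{assumption}

These are the inequalities in Assumptions 4.1 and 4.2 of LWG. They impose them on the region explored by their protocol, and our upper bounds likewise need them only at the densities that our protocols can construct. Raising $\kappa$ to $\beta$ changes \eqref{eq:lwg} by at most a constant factor.

The silos are joined to a server by separate links. As in LWG, $\mathsf B$ counts bits in both directions on all links, so a broadcast is charged $M$ times. We write $\mathsf B_\uparrow$ for the bits sent by silos. The initial estimate, the weights and the constants $\beta,\kappa,\delta$ are public. Neither protocol needs $\Delta$ or $G$, and FedTMLE-B does not need $\kappa$. Randomized protocols have a shared random string. Who sends the next bit on a link is determined by that string and the earlier bits on the link, and waiting conveys no information.

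Local computation is not charged. FedTMLE-B may construct order $T$ densities locally, and the searches in FedTMLE-R can take time exponential in $d$. We abbreviate
\[
\mathsf L=\log_2\{\rho(2+T)\}.
\]

\subsection{Communication and statistical accuracy of FedTMLE-B}

\begin{theorem}[Logarithmic targeting]\label{thm:scalar}
Let $d=1$. Under Assumption~\ref{ass}, Algorithm~\ref{alg:B} returns $\hat p$ with $|g(\hat p)|\le\delta$ and $\ell(\hat p)\le\ell(p^0)$, and
\[
R\le C\mathsf L,\qquad \mathsf B\le CM\{\mathsf L^2+\log_2(2+G/\delta)\}.
\]
Given $p^0$, $\beta$ and $\delta$, the output is determined by a word of length at most $C\mathsf L$ in a fixed prefix-free code.
\end{theorem}

No convexity, uniqueness of the root or accuracy of $p^0$ is assumed. The theorem also applies to each coordinate of a vector target. By \eqref{eq:score}, the fluctuation along the $j$th coordinate axis has loss derivative $D_j$, and it inherits Assumption~\ref{ass}. Let $\hat p_j$ be the resulting output and put $\hat\psi=(\Psi_j(\hat p_j))_{j\le d}$.

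\begin{corollary}[Inference in logarithmically many rounds]\label{cor:inference}
Let $d$ be fixed and $\delta=1/n$. Let the observations be i.i.d.\ and independent of $p^0$, and let the fluctuation rule be fixed and measurable. Suppose Assumption~\ref{ass} holds almost surely with nonrandom bounded $\beta,\rho,G$ and with $\Delta=O_{\mathbb P}(1)$. Suppose also that $|D_j(p)|\le G$ for every $j$, at $p_0$ and at all reachable $p$. Then
\[
R=O_{\mathbb P}(\log n),\qquad \mathsf B=O_{\mathbb P}(M\log^2n).
\]
If, for each $j$,
\begin{equation}\label{eq:rates}
\sqrt n\,R_{2,j}(\hat p_j,p_0)=o_{\mathbb P}(1),\qquad
\sqrt{\log n}\,\|D_j(\hat p_j)-D_j(p_0)\|_{L^2(p_0)}=o_{\mathbb P}(1),
\end{equation}
then $\hat\psi-\Psi(p_0)=P_nD(p_0)+o_{\mathbb P}(n^{-1/2})$.
\end{corollary}

The corresponding result of LWG has $R=O_{\mathbb P}(na_n^2)$ and $\mathsf B=O_{\mathbb P}(Mna_n^2)$ with $a_n\to\infty$, and it assumes that the accepted history is short. Here that property is proved. As in their result, the conditions \eqref{eq:rates} concern the computed densities and must be verified for the target at hand. When $d\ge2$, the coordinates of $\hat\psi$ come from different densities, so constraints that link coordinates need not be respected. We next ask for a single density that solves all $d$ equations.

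\subsection{Communication of FedTMLE-R}

\begin{theorem}[Certified joint targeting]\label{thm:vector}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:R} stops almost surely, and its output always satisfies $\|g(\hat p)\|\le\delta$. With $\Lambda$ as in \eqref{eq:Lambda} and $\mathsf A=\mathsf L\log_2(2+T)+\log_2(2+G\sqrt d/\delta)$,
\begin{gather*}
\E R\le C(1+T),\\
\E\mathsf B_\uparrow\le CMd\{(1+T)\Lambda+\mathsf A\},\qquad
\E\mathsf B\le CMd\{(1+T)(1+\Lambda)+\mathsf A\}.
\end{gather*}
The expectations are over the protocol's randomness, for any fixed data and silo sizes.
\end{theorem}

We have $1+\Lambda\le2\log_2(4+\rho)$ and $\mathsf L\log_2(2+T)\le C(1+T)\log_2(4+\rho)$. These bounds therefore never exceed \eqref{eq:lwg} by more than a constant factor. The term $\mathsf A$ is polylogarithmic in $1/\delta$. The leading terms, divided by $dT$, have the following orders for $M\ge2$.
\begin{center}
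\begin{tabular}{lccc}
\hline
 & $1\le\rho\le\sqrt M$ & $\sqrt M\le\rho\le M$ & $\rho\ge M$\\
\hline
LWG, total or uploaded & $M\log(4+\rho)$ & $M\log(4+\rho)$ & $M\log(4+\rho)$\\
FedTMLE-R, total & $M$ & $M\log(2\rho/\sqrt M)$ & $M\log M$\\
FedTMLE-R, uploaded & $\rho\sqrt M$ & $M\log(2\rho/\sqrt M)$ & $M\log M$\\
\hline
\end{tabular}
\end{center}

\subsection{Limits for arbitrary protocols}

A \emph{targeting system} is a set of states with an initial state $p^0$, functions $L$ and $D$, and fluctuations satisfying \eqref{eq:score}. The bound \eqref{eq:lwg} and Theorems~\ref{thm:scalar} and~\ref{thm:vector} use no further structure, so this is the class on which we test their sharpness.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Let $d\ge2$, $M\ge1$, $\kappa\ge\beta$, $G\ge500\delta$ and $T\ge CM^2$. For each of the two inequalities below, there are a targeting system in which every $\epsilon\in\R^d$ is admissible and a family of datasets with equal silo sizes satisfying Assumption~\ref{ass}, such that the following holds. Any protocol that, on every dataset of the family, returns a reachable $\hat p$ with $\|g(\hat p)\|\le\delta$ with probability at least $2/3$ has
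\[
\sup\E\mathsf B_\uparrow\ge cMdT\Lambda,\qquad\text{respectively}\qquad
\sup\E\mathsf B\ge cMdT(1+\Lambda),
\]
where the supremum is over the family.
\end{theorem}

With the other parameters fixed and positive, Theorems~\ref{thm:vector} and~\ref{thm:lower} agree up to universal constants for all sufficiently small $\delta$. They also show that the total cost in \eqref{eq:lwg} is optimal when $d\ge2$ and $\rho$ is bounded. Messages in the lower bound may be arbitrary functions of local data, and the number of rounds is unrestricted. The hard systems are artificial, however. They depend on $\delta$, their data are worst case, and their $D$ is not required to be a canonical gradient. The theorem limits what follows from Assumption~\ref{ass}, and it leaves room for faster protocols for particular targets.

The proof has two main ingredients. The first concerns local vectors that are much larger than their mean. A bar denotes an average over silos.

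\begin{lemma}[Signs of a distributed mean]\label{lem:signs}
There is a universal $C_1\ge2$ for which the following holds whenever $q\ge C_1$ and $\sqrt M\le\sigma\le M$. Silo $m$ holds $x_m\in\R^q$ with $\|x_m\|_\infty\le C_1\sigma$, and $\|\bar x-\theta\|_\infty\le0.01$ for some $\theta\in\{\pm1\}^q$. Suppose that on every such input a protocol returns $z\in[-1,1]^q$ with $\langle z,\theta\rangle\ge0.7q$ with probability at least $2/3$. Then
\[
\sup\E\mathsf B_\uparrow\ge cMq\log_2(2\sigma/\sqrt M).
\]
\end{lemma}

The second embeds this problem in a targeting system. Let $\mathcal C_q\subset\{\pm1\}^q$ be a maximal set whose distinct elements have inner products at most $0.2q$. Maximality and Hoeffding's inequality give $|\mathcal C_q|\ge e^{q/50}$.

\begin{lemma}[Every approximate root reveals the mean]\label{lem:embed}
There are universal $C_0,c_0>0$ for which the following holds. Let $d\ge2$, $K\ge2$, $S\ge1$ and $G\ge500\delta$. Let $J$ be an integer with $C_0S^2\le J\le c_0T\min\{1,\rho/K\}$, and put $q=(d-1)J$. Consider the datasets in which silo $m$ has one observation $(x_m,v_m)\in\R^q\times\R^{\mathcal C_q}$ and, for some $\theta\in\{\pm1\}^q$,
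\[
\|x_m\|_\infty\le K,\quad\|v_m\|_\infty\le S,\quad\|\bar x-\theta\|_\infty\le0.01,\quad\|\bar v\|_\infty\le1.
\]
There is a targeting system with unrestricted fluctuations that satisfies Assumption~\ref{ass} on all these datasets. Each of its states $p$ determines $z\in[-1,1]^q$ and $y\in\R$ such that $\|g(p)\|\le\delta$ implies:
\begin{enumerate}
\item[(a)] $\langle z,\theta\rangle\ge0.7q$;
\item[(b)] if $\theta\in\mathcal C_q$ and $\bar v_\theta\in\{\pm1\}$, then $\sign y=\bar v_\theta$.
\end{enumerate}
\end{lemma}

Part (a) forces the uploads. Part (b) makes the answer depend on an entry of each silo's data whose address is $\theta$. Silos that do not know $\theta$ must then be sent long messages or send long messages themselves.

\section{Conclusion}

Under smoothness and re-centering conditions alone, federated targeting costs polylogarithmically many bits in $1/\delta$ for one equation and order $\delta^{-2}$ bits for two or more. In the second case we have found the optimal dependence on $M$, $d$ and $\rho\ge1$ at small tolerances. Three questions remain. We do not know whether a deterministic protocol attains the total cost in Theorem~\ref{thm:vector}, nor how many rounds a bit-optimal protocol needs. It would also be useful to identify statistical conditions under which joint targeting is as cheap as coordinatewise targeting.

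\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Ahlswede, R. and Csisz\'ar, I. (1993). Common randomness in information theory and cryptography I. \emph{IEEE Trans. Inform. Theory} 39.
\item Alistarh, D., Grubic, D., Li, J., Tomioka, R. and Vojnovi\'c, M. (2017). QSGD: Communication-efficient SGD via gradient quantization and encoding. \emph{NeurIPS}.
\item Alistarh, D. and Korhonen, J. H. (2020). Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.
\item Bennett, J., Carbery, A., Christ, M. and Tao, T. (2008). The Brascamp--Lieb inequalities: finiteness, structure and extremals. \emph{Geom. Funct. Anal.} 17.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}.
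\item Braverman, M., Garg, S. and Woodruff, D. P. (2020). The coin problem with applications to data streams. \emph{FOCS}.
\item Carlen, E. A. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.} 19.
\item Chewi, S., Bubeck, S. and Salim, A. (2022). On the complexity of finding stationary points of smooth functions in one dimension. arXiv:2209.07513.
\item Davies, P., Gurunathan, V., Moshrefi, N., Ashkboos, S. and Alistarh, D. (2020). New bounds for distributed mean estimation and variance reduction. arXiv:2002.09268.
\item Du, E., Mitzenmacher, M., Woodruff, D. P. and Yang, G. (2019). Separating $k$-player from $t$-player one-way communication, with applications to data streams. arXiv:1905.07135.
\item Elias, P. (1975). Universal codeword sets and representations of the integers. \emph{IEEE Trans. Inform. Theory} 21.
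\item Fang, C., Li, C. J., Lin, Z. and Zhang, T. (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}.
\item Ghadimi, S. and Lan, G. (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.} 23.
\item Gorbunov, E., Burlachenko, K., Li, Z. and Richt\'arik, P. (2021). MARINA: Faster non-convex distributed learning with compression. \emph{ICML}.
\item K\"orner, J. and Marton, K. (1979). How to encode the modulo-two sum of binary sources. \emph{IEEE Trans. Inform. Theory} 25.
\item Li, D., Wang, F. and Gan, K. (2026). Federated targeted maximum likelihood estimation. arXiv:2609.30503.
\item Liu, Y., Lopatto, P. and Malenica, I. (2026). One-step TMLE for weighted average treatment effects. arXiv:2604.00198.
\item Miltersen, P. B., Nisan, N., Safra, S. and Wigderson, A. (1998). On data structures and asymmetric communication complexity. \emph{J. Comput. System Sci.} 57.
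\item Oohama, Y. (1998). The rate-distortion function for the quadratic Gaussian CEO problem. \emph{IEEE Trans. Inform. Theory} 44.
\item Peng, Y., Tang, Z. and Jia, W. (2026). Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
\item van der Laan, M. J. and Gruber, S. (2016). One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. \emph{Int. J. Biostat.} 12.
\item van der Laan, M. J. and Rubin, D. (2006). Targeted maximum likelihood learning. \emph{Int. J. Biostat.} 2.
\item Viola, E. (2015). The communication complexity of addition. \emph{Combinatorica} 35.
\item Zhang, Y., Duchi, J. C., Jordan, M. I. and Wainwright, M. J. (2013). Information-theoretic lower bounds for distributed statistical estimation with communication constraints. \emph{NeurIPS}.
\end{list}}

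\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}\Large Supplement to ``The Communication Complexity of Federated Targeting''\end{center}

\section{Related work}

The problem, the assumptions, the rounded certificate and the description-length argument behind Corollary~\ref{cor:inference} are due to LWG. To our knowledge, \eqref{eq:lwg} is the best previous communication bound for general federated targeting.

The path used by FedTMLE-B is a discrete form of the universal least favorable submodel of van der Laan and Gruber (2016). Liu, Lopatto and Malenica (2026) analyze the continuous path for weighted treatment effects. Chewi, Bubeck and Salim (2022) showed that function values permit a logarithmic search for a stationary point of a smooth univariate function, and our search follows their idea. We adapt it to rounded distributed values and to a path along which the loss need not be differentiable at the re-centering points.

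Normalized steps with sampled increments come from SPIDER (Fang et al., 2018). MARINA (Gorbunov et al., 2021) uses related estimators to save a factor $\sqrt M$ in uploaded coordinates for a fixed Euclidean objective. We also borrow unbiased rounding (Alistarh et al., 2017) and the random output index (Ghadimi and Lan, 2013). The modular estimator draws on the linear coding of sums by K\"orner and Marton (1979), the hashing of sums by Viola (2015), and the modular quantization of Davies et al.\ (2020). Our contribution here is a combination that handles re-centering, certifies its output and is optimal at the level of bits.

Peng, Tang and Jia (2026) proved that $\sqrt M$ is the right factor for gradient queries to a sum of individually smooth functions. Like them, we hide signs in the mean of much larger local vectors. Their bound counts oracle calls in a dimension that may grow with the accuracy, whereas ours counts arbitrary bits with a fixed fluctuation dimension. Alistarh and Korhonen (2020) give bit lower bounds for convex problems.

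At $\sigma=\sqrt M$, Lemma~\ref{lem:signs} is a variant of known bounds for distributed mean estimation (Zhang et al., 2013; Braverman et al., 2016). The additional logarithm is the part we believe to be new. Viola (2015) obtains such a logarithm for addition in certain cyclic groups, and Du et al.\ (2019) prove direct sums for one-way protocols. Our inputs are real, their mean is promised to be small, and interaction is unrestricted. The proof builds on the entropy-power converse of Oohama (1998) and on the fact that public discussion does not create dependence (Ahlswede and Csisz\'ar, 1993). Summing information over scales also appears in the streaming bound of Braverman, Garg and Woodruff (2020). The last step of Theorem~\ref{thm:lower} combines additive masking with the classical tradeoff for indexing (see Miltersen et al., 1998).

\section{Proofs of all results}\label{sec:proofs}

Symbols introduced inside a proof are local to it. Assumption~\ref{ass} and \eqref{eq:score} give, for $\|\epsilon\|\le\delta/(2\beta)$,
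\begin{equation}\label{eq:taylor}
|\ell_m(p(\epsilon))-\ell_m(p)-\langle g_m(p),\epsilon\rangle|\le\tfrac\beta2\|\epsilon\|^2,\qquad
\|g_m(p(\epsilon))-g_m(p)\|\le\kappa\|\epsilon\|.
\end{equation}
By averaging, the same bounds hold for $\ell$ and $g$.

\subsection{Proof of Theorem~\ref{thm:scalar}}

\begin{proof}
We may assume that $p^0$ does not pass. A descending $p$ has $sg(p)<-\delta/2$, so \eqref{eq:taylor} gives
\begin{equation}\label{eq:descent}
\ell(p(su))-\ell(p)\le-u\delta/2+\beta u^2/2\le-u\delta/4,\qquad0\le u\le\eta.
\end{equation}
A good index satisfies $j\eta\delta/8\le\Delta+\eta\delta/32$, that is, $j\le16T+1/4$. The doubling therefore stops at an index of at most $32T+1$. Bisection keeps a good left endpoint and a right endpoint that is not good, which requires no monotonicity. After $O(\log(2+T))$ tests it yields a good $j$ with $j+1$ not good. By \eqref{eq:descent},
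\[
\tilde\ell_{j+1}\le\tilde\ell_j-\eta\delta/4+\eta\delta/16\le-(j+1)\eta\delta/8.
\]
Thus $j+1$ meets the loss condition, and so $p^{j+1}=p^j(s\eta)$ is not descending.

Throughout the final loop, $p^j(sa)$ is descending and $p^j(sb)$ is not. If $p^j(sb)$ also fails to pass, then $s\tilde g(p^j(sb))>3\delta/4$. In that case $sg(p^j(sb))>\delta/2$ and $sg(p^j(sa))<-\delta/2$, which forces $\kappa(b-a)>\delta$. After $i$ halvings, $\kappa(b-a)=2^{-i-1}\rho\delta$. The loop hence ends within $\log_2\rho$ halvings, and $R\le C\mathsf L$. The output passes, so $|g(\hat p)|\le\delta$. By \eqref{eq:descent}, $\ell(\hat p)\le\ell(p^j)$. For $j\ge1$, goodness gives $\ell(p^j)-\ell(p^0)\le-j\eta\delta/8+\eta\delta/32<0$.

The first message of each silo has $O(\log(2+G/\delta))$ bits. At a density reached by $i$ steps of length at most $\eta$, \eqref{eq:taylor} gives $|g_m(p)-g_m(p^0)|\le\rho\delta i/2$. The integer sent in a check is thus at most $\rho i+1$ in absolute value. For the same reason, \eqref{eq:lossmsg} is at most
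\[
\sum_{i<j}\bigl\{\beta\eta^2/2+\eta(\rho\delta i/2+\delta/4)\bigr\}\le\eta\delta\,(j/2+\rho j^2/4)
\]
in absolute value. All indices are $O(1+T)$, so each later upload has $O(\mathsf L)$ bits. Each reply has $O(1)$ bits. This proves the bound on $\mathsf B$.

Finally, $\hat p$ is determined by a flag for immediate return, the sign $s$, the index $j$, the number $i$ of halvings, and the integer $2^ib/\eta\le2^i$. Their gamma codes form a prefix-free word of length $O(\mathsf L)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:inference}}

\begin{proof}
Here $\mathsf L=O_{\mathbb P}(\log n)$, which gives the costs. The rest follows the argument of LWG. Condition on $p^0$ and fix $j$. For a codeword $w$ that decodes to a reachable $p_w$, put $f_w=D_j(p_w)-D_j(p_0)$ and $x_w=|w|\log2+\log(2n)$. Since $|f_w|\le2G$, Bernstein's inequality (Boucheron, Lugosi and Massart, 2013) shows that
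\[
|(P_n-P_0)f_w|\le\|f_w\|_{L^2(p_0)}\sqrt{2x_w/n}+4Gx_w/(3n)
\]
fails with probability at most $2e^{-x_w}=2^{-|w|}/n$. By Kraft's inequality, it holds for all $w$ at once with probability at least $1-1/n$. The word of $\hat p_j$ has $x_w=O_{\mathbb P}(\log n)$. By \eqref{eq:rates}, the last two terms in coordinate $j$ of \eqref{eq:expansion} are then $o_{\mathbb P}(n^{-1/2})$. The first is at most $1/n$ in absolute value.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vector}}

\begin{proof}
The guarantee on the output is \eqref{eq:check}. Consider epoch $j$, and extend it to $S=2^j$ steps for the analysis. The extended trajectory is independent of $t_*$. Write $g_t=g(p^t)$ and $e_t=\hat g_t-g_t$. Each $g_t$ is bounded, by \eqref{eq:taylor}. We first show that both estimators satisfy
\begin{equation}\label{eq:error}
\E\|e_t\|\le2\gamma\delta+\gamma\E\|g_t\|.
\end{equation}

\emph{Sampled increments.}
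The rounding obeys $\|Q_s(x)-x\|\le s$ and $\E\|Q_s(x)-x\|^2\le s^2/4$, and the squared weights of the copies sum to at most $1/M$. Hence $\E\|e_t\|^2\le\gamma^2\delta^2/4$ when $\mathsf P$ divides $t$. At other times, $e_t-e_{t-1}$ has mean zero given the past, which determines $p^t$. Each local increment has norm at most $\kappa\eta=\gamma\rho\delta$, so the conditional second moment of $e_t-e_{t-1}$ is at most $\frac54(\gamma\rho\delta)^2\mathsf P/M$. Since $\mathsf P(\mathsf P-1)\le2M/\rho^2$, orthogonality gives
\[
\E\|e_t\|^2\le\gamma^2\delta^2/4+\tfrac52\gamma^2\delta^2\le4\gamma^2\delta^2,
\]
which implies \eqref{eq:error}.

Let $z$ be a transmitted integer vector. Then $\|z\|/\sqrt d$ is at most $2+1/(4\gamma)$ at $t=0$, and at most $2$ for an increment. At later multiples of $\mathsf P$ it is at most $2+\mathsf P\rho/\sqrt M\le3+\rho/\sqrt M$. On average, at most $2M/\mathsf P$ copies report an increment in one step. By \eqref{eq:code} and $1/\mathsf P\le\min\{1,\rho/\sqrt M\}$, the expected upload in $S$ steps is at most
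\begin{equation}\label{eq:costA}
CMd\{1+(S/\mathsf P)\log_2(2+\rho/\sqrt M)\}\le CMd(1+S\Lambda).
\end{equation}

\emph{Modular sums.}
Condition on $p^t$. Rounding gives $\|h'y-g_t\|\le\gamma\delta/2$. In stage $i$ the server's sum is within $\tau_i$ of $Uy$ in every coordinate. Thus $y$ is a match as soon as $\|y\|\le r_i\sqrt d$, and the number of stages is
\[
I_t\le1+\log_2\{2+\|g_t\|/(\gamma\delta)\}.
\]
The chosen match has $\|y'\|\le\|y\|$, because at the last stage either $y$ is a match or $\|y\|>r_i\sqrt d$.

For an integer vector $y'\ne y$, the vector $U(y'-y)\bmod1$ is uniform on $[0,1)^d$. So $y'$ is a match with probability at most $(4\tau_i)^d$. The unit cubes around the candidates lie in a ball of radius $\frac32r_i\sqrt d$, so there are at most $(\frac32\sqrt{2\pi e}\,r_i)^d\le(7r_i)^d$ candidates. A false match ever occurs with probability at most $\sum_i28r_i\tau_i=\gamma/2$. Therefore
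\[
\E(\|e_t\|\mid p^t)\le\gamma\delta/2+(\gamma/2)\,2h'\|y\|\le\gamma\delta+\gamma\|g_t\|,
\]
which implies \eqref{eq:error}. Stage $i$ uploads $O(Md(i+\log M))$ bits, and $\Lambda\ge c\log_2(2M)$ when $\rho>M$. Step $t$ thus uploads at most $CMd\Lambda I_t^2$ bits, where $I_t^2\le C(1+\|g_t\|/\delta)^{1/2}$.

\emph{Descent.}
The net gives $\langle\hat g_t,u_t\rangle\ge(1-\gamma)\|\hat g_t\|$, so $\langle g_t,u_t\rangle\ge(1-\gamma)\|g_t\|-2\|e_t\|$. By \eqref{eq:taylor} and \eqref{eq:error},
\[
\E\{\ell(p^t)-\ell(p^{t+1})\}\ge\eta\bigl\{(1-3\gamma)\E\|g_t\|-\tfrac92\gamma\delta\bigr\}.
\]
The left sides sum to at most $\Delta$, and hence
\begin{equation}\label{eq:average}
\frac1S\sum_{t<S}\frac{\E\|g_t\|}\delta\le\frac{100\,T/S+0.045}{0.97}.
\end{equation}
Let $j_0$ be the least $j\ge0$ with $2^j\ge2000T$. For $j\ge j_0$ the right side is below $1/10$. By Markov's inequality and \eqref{eq:check}, such an epoch fails with probability at most $1/5$. Epoch $j$ is thus reached with probability at most $5^{-(j-j_0)_+}$, and this event is independent of the randomness in that epoch.

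\emph{Total cost.}
Jensen's inequality and \eqref{eq:average} give $\sum_{t<S}\E I_t^2\le C(S+\sqrt{ST})$. By \eqref{eq:code} and \eqref{eq:taylor}, the closing check uploads $O(Md\log(2\rho S))$ bits. Together with \eqref{eq:costA}, this shows that with either estimator an epoch takes at most $C(S+\sqrt{ST})$ rounds and uploads at most
\[
CMd\{\Lambda(S+\sqrt{ST})+\log_2(2\rho S)\}
\]
bits, both in expectation. Sum over $S=2^j$ with weights $5^{-(j-j_0)_+}$, using $2^{j_0}\le1+4000T$. The terms $S+\sqrt{ST}$ contribute $O(1+T)$, and the logarithms contribute $O(\mathsf L\log(2+T))$. The vectors $z_m(p^0)$ add $O(Md\log(2+G\sqrt d/\delta))$ bits once. The server sends $O(d)$ bits per link and round, which gives the bound on $\E\mathsf B$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:signs}}

We write $H$, $\mathrm h$ and $I$ for entropy, differential entropy and mutual information, in nats. The \emph{total correlation} $\TC(V\mid Z)$ of $V=(V_1,\dots,V_k)$ is the expected relative entropy of the law of $V$ given $Z$ with respect to the product of its conditional marginals. It cannot increase when a function is applied to each $V_m$ separately, and
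\begin{equation}\label{eq:tc}
\TC(V\mid Z,E)=\TC(V\mid Z)+I(V;E\mid Z)-\sum_mI(V_m;E\mid Z).
\end{equation}

We also need a lower bound on the entropy of a sum of dependent vectors. For $k\ge2$ vectors $U_m$ in $\R^q$, whenever the entropies involved are finite,
\begin{equation}\label{eq:epi}
\mathrm h\Bigl(k^{-1/2}\sum_mU_m\Bigm|Z\Bigr)\ge\frac1k\sum_m\mathrm h(U_m\mid Z)-\TC(U\mid Z)-\frac q2.
\end{equation}
This follows from the geometric Brascamp--Lieb inequality (Bennett et al., 2008) in its entropy form (Carlen and Cordero-Erausquin, 2009). That inequality says that if linear maps $B_m$ on a Euclidean space and weights $c_m>0$ satisfy $B_mB_m^*=\mathrm{Id}$ and $\sum_mc_mB_m^*B_m=\mathrm{Id}$, then $\mathrm h(V)\le\sum_mc_m\mathrm h(B_mV)$ for every random vector $V$ in that space for which these entropies are finite. Take the space $\{u:\sum_mu_m=0\}$ with $c_m=(k-1)/k$ and $B_mu=c_m^{-1/2}u_m$. Apply the inequality to the projection of $U$ on this space, conditionally on $Z$ and $\sum_mU_m$, and drop the conditioning on the sum on the right. This gives
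\[
\mathrm h(U\mid Z)-\mathrm h\Bigl(k^{-1/2}\sum_mU_m\Bigm|Z\Bigr)\le\frac{k-1}k\sum_m\mathrm h(U_m\mid Z)+\frac{q(k-1)}2\log\frac k{k-1}.
\]
The last term is at most $q/2$, and $\mathrm h(U\mid Z)=\sum_m\mathrm h(U_m\mid Z)-\TC(U\mid Z)$. Hence \eqref{eq:epi} holds.

\begin{proof}[Proof of the lemma]
Let $B=\sup\E\mathsf B_\uparrow$, which we may assume finite. Put $\varepsilon=1/500$ and $A=2/\varepsilon$. Let $\theta_1$ be a uniform sign and $\zeta_1$ an independent standard normal. Choose universal constants $\tau\in(0,1)$, $A_0$ and $b\ge2$, in this order, so that:
\begin{itemize}
\item the indicator of $|\tau\zeta_1|>0.01$ has mean and entropy at most $\varepsilon$, and $H(\theta_1\mid\theta_1+\tau\zeta_1)\le\varepsilon$;
\item $H(\round(\zeta_1/A_0))\le\varepsilon$;
\item $\frac12\log\{1+2A/(b\tau^2)\}-\frac12\log(1-1/b)\le\varepsilon$.
\end{itemize}

\emph{Step 1: the input distribution.}
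Put $s^2=A\sigma^2$. Take independent $X_1,\dots,X_M\sim N(0,s^2\mathrm{Id}_q)$, $\zeta\sim N(0,\mathrm{Id}_q)$ and $\theta$ uniform on $\{\pm1\}^q$. Define
\[
W=\theta+\tau\zeta,\quad Y=\bar X-W,\quad\nu_m=\round\{X_m/(A_0s)\},\quad\mathcal D=\{i:|\tau\zeta_i|>0.01\}.
\]
On coordinates outside $\mathcal D$, let $x_m=X_m-A_0s(\nu_m-\bar\nu)-Y$. On $\mathcal D$, let every $x_m$ equal $1$. Outside $\mathcal D$ we have $\bar x=W$ and $x_m=(X_m-A_0s\nu_m)-(\bar X-A_0s\bar\nu)+W$. So $\|x_m\|_\infty\le A_0s+2\le C_1\sigma$ for large $C_1$. The input is thus always legal, with a sign vector that agrees with $\theta$ outside $\mathcal D$.

By Markov's inequality, we can fix the protocol's randomness so that, under this distribution, it succeeds with probability at least $1/2$ and uploads at most $4B$ bits on average. Let $\Pi$ consist of $\mathcal D$, then $\nu_1,\dots,\nu_M$, then the uploaded bits in the order in which the server reads them. The uploaded strings are prefix-free and determine the server's messages and output. Hence
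\begin{equation}\label{eq:HPi}
H(\Pi)\le\varepsilon q+\varepsilon Mq+4B.
\end{equation}
Write $\mathcal O=(Y,\Pi)$. Since $H(\Pi)$ is finite, so are the conditional differential entropies below.

We have $\mathbb P(|\mathcal D|>q/20)\le0.04$, so $\langle z,\theta\rangle\ge0.6q$ with probability at least $0.46$. For a fixed $z$, Hoeffding's inequality allows at most $2^qe^{-0.18q}$ such sign vectors. Thus $H(\theta\mid z)\le\log2+q\log2-0.08q$, and for large $C_1$,
\begin{equation}\label{eq:fano}
H(\theta\mid\mathcal O)\le q\log2-q/20.
\end{equation}
The same count for the inputs $x_m=\theta$ gives $4B\ge q/20$. This proves the lemma when $M$ is bounded, so we may take $M$ larger than a universal constant. Since $\sigma\le M$, we may then assume
\begin{equation}\label{eq:IXY}
I(X;Y)+\varepsilon q\le\frac q2\log\frac{AM+2}{\tau^2}+\varepsilon q\le\varepsilon q\sqrt M.
\end{equation}

\emph{Step 2: communication creates little dependence.}
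Suppose each $X_m$ is a function of $Z$ and at most one component of $V$. We claim that
\begin{equation}\label{eq:mono}
\TC(V\mid Z,\mathcal O)\le\TC(V\mid Z,Y)+\varepsilon q.
\end{equation}
By \eqref{eq:tc}, conditioning on $\mathcal D$ adds at most $H(\mathcal D)\le\varepsilon q$. Let $E=(E_1,E_2,\dots)$ be the rest of $\Pi$, and let $Z'=(Z,Y,\mathcal D)$. Given $Z'$ and $E_{<i}$, the symbol $E_i$ is a function of a single component of $V$. Hence $H(E_i\mid Z',E_{<i})\le\sum_mI(V_m;E_i\mid Z',E_{<i})$. Summing over $i$ gives $I(V;E\mid Z')\le\sum_mI(V_m;E\mid Z')$, and \eqref{eq:tc} proves the claim.

\emph{Step 3: one scale and one group.}
Realize $X_m=\mathcal B_m(s^2)$ for independent standard Brownian motions $\mathcal B_m$ in $\R^q$. For an integer $j\ge0$ with $b^j\le\sigma/\sqrt M$, put
\[
v=v_j=AMb^j,\qquad k=\lceil M/b^j\rceil,\qquad a=kv/M^2.
\]
Then $v\le s^2$, $\sqrt M\le k\le M$ and $A\le a\le2A$. Fix a group $\mathcal G$ of $k$ silos. For $m\in\mathcal G$, split $X_m$ into the independent parts
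\[
Z_m=X_m-\mathcal B_m(v),\qquad U_m=\mathcal B_m(v)-\mathcal B_m(v/b),\qquad F_m=\mathcal B_m(v/b).
\]
For $m\notin\mathcal G$ put $Z_m=X_m$, and let $Z=(Z_1,\dots,Z_M)$. Sums in this step run over $\mathcal G$. We show that
\begin{equation}\label{eq:iota}
\iota:=\frac1k\sum_mI(U_m;\mathcal O\mid Z)\ge(1/20-4\varepsilon)q.
\end{equation}

Given $Z$, knowing $Y$ is the same as knowing $Y'=M^{-1}\sum_m(U_m+F_m)-W$. Let $V_m=(U_m,F_m)$. The pair $(V,Y')$ is independent of $Z$, and the coordinates of $Y'$ have variance at most $a+2$. Hence
\[
I(V;Y')=\mathrm h(Y')-\mathrm h(W)\le\frac q2\log(2\pi ea)+\frac qA-\mathrm h(W).
\]
Corresponding coordinates of the Gaussian vector $U_m+F_m$ and of $Y'$ have squared correlation $r^2\ge v/\{M^2(a+2)\}$. Linear prediction and the maximum-entropy property of the Gaussian give $I(V_m;Y')\ge-\frac q2\log(1-r^2)\ge qr^2/2$. Therefore $\sum_mI(V_m;Y')\ge q/2-q/A$. Since $\TC(V\mid Z)=0$, \eqref{eq:tc} and \eqref{eq:mono} yield
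\[
\TC(U\mid Z,\mathcal O)\le\TC(V\mid Z,\mathcal O)\le\frac q2\log(2\pi ea)-\mathrm h(W)-\frac q2+2\varepsilon q.
\]
Also $k^{-1}\sum_m\mathrm h(U_m\mid Z,\mathcal O)=\frac q2\log\{2\pi ev(1-1/b)\}-\iota$. Insert both facts into \eqref{eq:epi} and rescale the sum by $\sqrt k/M$. The terms $q/2$ and $\frac q2\log(2\pi ea)$ cancel, leaving
\begin{equation}\label{eq:hlow}
\mathrm h\Bigl(M^{-1}\sum_mU_m\Bigm|Z,\mathcal O\Bigr)\ge\mathrm h(W)+\frac q2\log(1-1/b)-\iota-2\varepsilon q.
\end{equation}
On the other hand, $M^{-1}\sum_mU_m=Y'+\theta+(\tau\zeta-M^{-1}\sum_mF_m)$, and $Y'$ is known given $(Z,\mathcal O)$. So the left side of \eqref{eq:hlow} is at most
\[
H(\theta\mid\mathcal O)+\frac q2\log\{2\pi e(\tau^2+2A/b)\}.
\]
Finally, $\mathrm h(W)=I(\theta;W)+\mathrm h(\tau\zeta)\ge q(\log2-\varepsilon)+\frac q2\log(2\pi e\tau^2)$. The choice of $b$ and \eqref{eq:fano} now give \eqref{eq:iota}.

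\emph{Step 4: removing the other silos from the conditioning.}
By the chain rule,
\[
I(U_m;\mathcal O\mid Z)\le I(U_m;\mathcal O\mid Z_m)+I(U_m;Z\mid Z_m,\mathcal O).
\]
Let $V'_m=(Z_m,U_m)$ for $m\in\mathcal G$ and $V'_m=Z_m$ otherwise. The chain rule for relative entropy gives
\[
\TC(V'\mid\mathcal O)=\TC(Z\mid\mathcal O)+\TC(U\mid Z,\mathcal O)+\sum_{m\in\mathcal G}I(U_m;Z\mid Z_m,\mathcal O).
\]
Adjoining $F_m$ to $V'_m$ for $m\in\mathcal G$ can only increase the left side. The components are then independent and determine the respective $X_m$. By \eqref{eq:mono}, \eqref{eq:tc} and \eqref{eq:IXY}, the left side is thus at most $I(X;Y)+\varepsilon q\le\varepsilon qk$. It follows that
\[
\frac1k\sum_{m\in\mathcal G}I(U_m;\mathcal O\mid Z_m)\ge(1/20-5\varepsilon)q=q/25.
\]
The summand depends on $m$ and $j$ but not on $\mathcal G$. Call it $I_{m,j}$. Averaging over all groups of size $k$ gives $\sum_{m=1}^MI_{m,j}\ge Mq/25$.

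\emph{Step 5: summing over scales.}
Put $Z_{m,j}=X_m-\mathcal B_m(v_j)$, also for $j=-1$. Brownian increments are independent, and $\mathcal O$ depends on $\mathcal B_m$ only through $X_m$. So $Z_{m,j}$, $Z_{m,j-1}$, $X_m$, $\mathcal O$ form a Markov chain, and
\[
I_{m,j}=I(Z_{m,j-1};\mathcal O)-I(Z_{m,j};\mathcal O).
\]
Thus $\sum_jI_{m,j}\le I(X_m;\mathcal O)$. There are $n_*=1+\lfloor\log_b(\sigma/\sqrt M)\rfloor$ scales. Independence of the $X_m$, \eqref{eq:HPi} and \eqref{eq:IXY} give
\[
\frac{n_*Mq}{25}\le\sum_mI(X_m;\mathcal O)\le I(X;\mathcal O)\le I(X;Y)+H(\Pi)\le2\varepsilon Mq+4B.
\]
Hence $B\ge n_*Mq/200$, and $n_*\ge c\log_2(2\sigma/\sqrt M)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:embed}}

\begin{proof}
The state contains a periodic clock $t$, memory blocks $b_1,\dots,b_J$ and a scalar $y$. One fluctuation coordinate moves the clock, and the others move the block that the clock exposes. We arrange that the clock can stop only when the memory agrees with $\theta$.

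\emph{Construction.}
Put $k=d-1$. Fix a smooth nondecreasing $\vartheta$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$. Fix a smooth $\omega:\R\to[0,1]$ supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. For $t\in[0,2J]$ and $1\le j\le J$, put
\begin{gather*}
\omega_j(t)=\omega(t-j+1),\qquad\omega_0(t)=\omega(t/J-1),\qquad\chi_j(t)=1+\vartheta(t-j+1)-\vartheta(t/J-1),\\
\Phi(t)=0.9\sum_{j}\vartheta(t-j+1)-0.8J\,\vartheta(t/J-1)-0.05\,t.
\end{gather*}
Each function extends smoothly with period $2J$. We have $1\le\chi_j\le2$, and the gates $\omega_0,\dots,\omega_J$ have disjoint supports.

Let $\xi=(t,b_1,\dots,b_J,y)$ with $b_j\in\R^k$, and define $z\in[-1,1]^q$ by $z_{ji}=\tanh(\sqrt k\,b_{ji})$. For $u\in\mathcal C_q$ put $\alpha_u=\vartheta(5\langle z,u\rangle/q-2.75)$. This vanishes when $\langle z,u\rangle\le0.6q$ and equals $1$ when $\langle z,u\rangle\ge0.7q$. Distinct $u,u'\in\mathcal C_q$ have $\|u+u'\|_1\le1.2q$, so at most one codeword has $\langle z,u\rangle>0.6q$. With $\varphi(a,x)=0.01\log\cosh a-x\tanh a$, define for $o=(x,v)$
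\begin{equation}\label{eq:f}
f_o(\xi)=\Phi(t)+\frac1k\sum_{j,i}\varphi\bigl(\sqrt k\,b_{ji},\chi_j(t)x_{ji}\bigr)+S\varphi\Bigl(y/S,\sum_u\alpha_uv_u\Bigr).
\end{equation}
For $\epsilon=(\epsilon_0,\epsilon')\in\R\times\R^k$, let
\[
V(\xi)\epsilon=\bigl(\epsilon_0,\ \omega_1(t)\epsilon',\dots,\omega_J(t)\epsilon',\ \omega_0(t)\epsilon'_1\bigr),\qquad\Gamma_o(\xi)=V(\xi)^\top\nabla f_o(\xi).
\]
Both $f_o$ and $\Gamma_o$ are affine in $o$, so their pooled versions are $f_{\bar o}$ and $\Gamma_{\bar o}$. We have $f_o(0)=0$, $\Gamma_o(0)=(-0.05,0)$ and $f_{\bar o}\ge-0.9J-2.02J-S\ge-4J$.

\emph{Derivative bounds.}
The function $\langle z,u\rangle/q$ has a gradient in each $b_j$ of norm at most $1/J$, and a diagonal Hessian of norm at most $1/J$. Let $E$ be the last term of \eqref{eq:f}. Its gradient in $b_j$ and its Hessian in any two blocks are $O(S^2/J)$. Also $|\partial_yE|\le2S$, $|\partial_y^2E|\le2$ and $\|\partial_y\nabla_{b_j}E\|=O(S/J)$. Put $\delta_0=10^{-4}$ and choose $C_0\ge1$ so that $\|\nabla_{b_j}E\|\le\delta_0$.

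The quantities $|\Phi''|$ and $\sum_j(|\chi_j'|+|\chi_j''|)$ are bounded by a universal constant. So for the first two terms of \eqref{eq:f}, the derivative $\partial_t^2$ is $O(K)$, the vectors $\nabla_{b_j}$ and $\partial_t\nabla_{b_j}$ have entries $O(K/\sqrt k)$, and the Hessian in $b$ is diagonal with entries $O(K)$.

Consequently, the Hessian of $f_o$ in any three of the groups $t,b_1,\dots,b_J,y$ has norm $O(K)$. Each $V(\xi)$ has norm at most one, and its range involves $t$ and at most one other group. Moreover, $\|(\partial_tV)^\top\nabla f_o\|=O(K)$, because $|\omega_j'|\le C$ and $|\omega_0'|\le C/J$. For $\bar o$, all these bounds hold with $K=2$. There is therefore a universal $C_2$ such that, for all $\xi$ and $\epsilon$,
\begin{gather}
\epsilon\mapsto\Gamma_o(\xi+V(\xi)\epsilon)\ \text{ is $C_2K$-Lipschitz on }\R^d,\label{eq:lip}\\
f_{\bar o}(\xi+V(\xi)\epsilon)\le f_{\bar o}(\xi)+\langle\Gamma_{\bar o}(\xi),\epsilon\rangle+C_2\|\epsilon\|^2/2.\label{eq:upper}
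\end{gather}

\emph{Approximate roots.}
We have $\partial_a\varphi(a,x)=0.01\tanh a-x(1-\tanh^2a)$. For $x\ge0.99$ this is convex in $\tanh a$, and it is at most $-0.01$ at the values $-1$ and $0.95$ of $\tanh a$. By symmetry,
\begin{equation}\label{eq:sign}
|x|\ge0.99\ \text{ and }\ |\partial_a\varphi(a,x)|<0.01\quad\Longrightarrow\quad\sign(x)\tanh a>0.95.
\end{equation}
Put $r_{ji}=\partial_a\varphi(\sqrt k\,b_{ji},\chi_j(t)\bar x_{ji})$ and $\mu_j=k^{-1}\sum_i\bar x_{ji}z_{ji}$. Then $\bar x_{ji}z_{ji}\ge0.94-200|r_{ji}|$. This follows from \eqref{eq:sign} if $|r_{ji}|<0.01$, and from $\bar x_{ji}z_{ji}\ge-1.01$ otherwise.

Suppose $\|\Gamma_{\bar o}(\xi)\|\le\delta_0$, and reduce $t$ modulo $2J$. The first coordinate of $\Gamma_{\bar o}(\xi)$ is
\begin{equation}\label{eq:clock}
\partial_tf_{\bar o}=-0.05-\sum_j\vartheta'(t-j+1)(\mu_j-0.9)+\vartheta'(t/J-1)\bigl(\langle\bar x,z\rangle/q-0.8\bigr),
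\end{equation}
where at most one of the factors $\vartheta'$ is nonzero. If $\vartheta'(t-j+1)>0$, then $\omega_j(t)=1$, and the other coordinates of $\Gamma_{\bar o}$ form the vector $k^{-1/2}(r_{ji})_i+\nabla_{b_j}E$. The mean of $|r_{ji}|$ over $i$ is then at most $2\delta_0$, so $\mu_j\ge0.9$. This makes \eqref{eq:clock} at most $-0.05$, a contradiction.

The last term of \eqref{eq:clock} must therefore be positive. Hence $\langle\bar x,z\rangle>0.8q$ and $\langle\theta,z\rangle>0.79q$, which is (a). Also $\omega_0(t)=1$. If $\theta\in\mathcal C_q$, then $\sum_u\alpha_u\bar v_u=\bar v_\theta$, and the second coordinate of $\Gamma_{\bar o}$ is $\partial_a\varphi(y/S,\bar v_\theta)$. Now \eqref{eq:sign} gives (b).

\emph{The targeting system.}
Put $a_0=\delta/\delta_0$ and $\lambda=C_2a_0\max\{1/\beta,K/\kappa\}$. A state is a pair $p=(\xi,l)$, where $l$ is a real function of $o$, and $p^0=(0,0)$. Define $L(p)=l$, $D(p)(o)=a_0\Gamma_o(\xi)$ and
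\[
p(\epsilon)=\bigl(\xi+V(\xi)\epsilon/\lambda,\ \ l+\langle D(p),\epsilon\rangle+\beta\|\epsilon\|^2/2\bigr),\qquad\epsilon\in\R^d.
\]
Retain only the reachable states. The identity \eqref{eq:score} and $\beta$-smoothness hold by definition. By \eqref{eq:lip}, the re-centering constant is at most $a_0C_2K/\lambda\le\kappa$. The initial gradients have norm $0.05a_0=500\delta$. Since $a_0C_2/\lambda\le\beta$, \eqref{eq:upper} gives
\[
\ell(p(\epsilon))-\ell(p)\ge a_0\lambda\{f_{\bar o}(\xi+V(\xi)\epsilon/\lambda)-f_{\bar o}(\xi)\}.
\]
Telescoping shows that every reachable state has $\ell(p)\ge-4Ja_0\lambda\ge-\Delta$, provided $c_0=\delta_0^2/(4C_2)$. Finally, $\|g(p)\|\le\delta$ is equivalent to $\|\Gamma_{\bar o}(\xi)\|\le\delta_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{Uploads.}
Put $\sigma=\max\{\sqrt M,\min\{\rho,M\}\}$, $K=C_1\sigma$, $S=1$ and $J=\lfloor c_0T\min\{1,\rho/K\}\rfloor$. We have $\min\{1,\rho/K\}\ge C_1^{-1}\min\{1,\rho/\sqrt M\}$. The hypothesis on $T$ thus ensures $J\ge\max\{C_0,C_1\}$ and
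\[
q=(d-1)J\ge cdT\min\{1,\rho/\sqrt M\}.
\]
Use the system of Lemma~\ref{lem:embed} with $v_m=0$. By part (a), a targeting protocol solves the problem of Lemma~\ref{lem:signs} with no further communication. Hence
\[
\sup\E\mathsf B_\uparrow\ge cMdT\min\{1,\rho/\sqrt M\}\log_2(2\sigma/\sqrt M)\ge cMdT\Lambda.
\]

\emph{Total cost.}
If $\Lambda\ge1$, the same system suffices because $\mathsf B\ge\mathsf B_\uparrow$. Otherwise $M\ge2$, and it is enough to prove $\sup\E\mathsf B\ge cMdT$. Apply Lemma~\ref{lem:embed} with $K=2$, $S=200M+1$ and $J=\lfloor c_0T/2\rfloor$, as $T\ge CM^2$ permits.

Draw independently a uniform $\theta\in\mathcal C_q$, uniform signs $e_u$, and masks $\pi_{m,u}$ uniform on $[0,200M]$, for $u\in\mathcal C_q$ and $m\le M$. Put $v_{m,u}=e_u+\pi_{m,u}-\bar\pi_u$. Give $\lceil M/2\rceil$ silos the vector $x_m=M\theta/\lceil M/2\rceil$ and give the rest $x_m=0$. The dataset belongs to the family, with $\bar x=\theta$ and $\bar v_u=e_u$. By part (b), the output determines a guess of $e_\theta$ that is right with probability at least $2/3$.

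Fix a silo $m$ with $x_m=0$. Let $Z$ consist of all the protocol's randomness, the masks of the other silos, and the numbers $\pi_{m,u}-Me_u$ for all $u$. Then $(Z,\theta)$ determines the data of every other silo. Given $Z$, the signs $e_u$ are independent. Each of them is conditionally uniform on the event $\pi_{m,u}-Me_u\in[M,199M]$, which has probability $0.99$. So no function of $(Z,\theta)$ guesses $e_\theta$ with probability above $0.505$.

Let $b_0=\lfloor q/100\rfloor$. Let $\mathcal T$ list the bit that silo $m$ would send after each possible history of fewer than $b_0$ bits on its link. This table has fewer than $2^{b_0}$ binary entries, and $\theta$ is independent of $(\mathcal T,Z,e)$. Conditional independence of the signs gives
\[
I(e_\theta;\mathcal T\mid Z,\theta)=\frac1{|\mathcal C_q|}\sum_uI(e_u;\mathcal T\mid Z)\le\frac{H(\mathcal T)}{|\mathcal C_q|}\le e^{-q/100}.
\]
Since $q$ is large, Pinsker's inequality shows that no function of $(Z,\theta,\mathcal T)$ guesses $e_\theta$ with probability above $0.55$. Yet $(Z,\theta,\mathcal T)$ determines the whole execution whenever link $m$ carries at most $b_0$ bits. That link therefore carries more than $b_0$ bits with probability at least $2/3-0.55>0.1$. Summing over the $\lfloor M/2\rfloor$ silos with $x_m=0$ gives
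\[
\sup\E\mathsf B\ge\lfloor M/2\rfloor\,q/1000\ge cMdT.\qedhere
\]
\end{proof}

\end{document}
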